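# Minimax Counterfactual Unlearning of Language Models via Hedged Subtraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A factual language model and a forget-amplified copy determine the retain-only distribution when both are exact and their mixture parameters are known. This is the recovery theorem of CURE. We determine how well recovery can work when these assumptions fail. Let $\alpha$ be the forget weight, $\kappa$ the amplification, and $K$ a bound on each model's sequence-level excess log-loss. Up to universal constants, the minimax Kullback–Leibler error of recovery is

$$\log\left(1+\min\left\{\frac{(1+\kappa)\sqrt{\alpha K}}{\kappa(1-\alpha)},\ \frac{\alpha}{1-\alpha}\right\}\right)+\frac{K}{1-\alpha}$$

for every $\alpha\in(0,1)$, $\kappa>0$ and $K\ge0$. A single left-to-right pass attains this rate, with no dependence on vocabulary size, sequence length, prefix probabilities or a posterior margin. The decoder, **hedged subtraction**, mixes subtractions at geometrically spaced strengths. For total variation we obtain the optimal leading constant. Finally, if part of the forget source has little retain support, we remove the need to know $\alpha$ and $\kappa$ and prove that the resulting error has optimal order.

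## 1 Introduction

Unlearning seeks the predictions that a model would make without a designated part of its training data. CURE (Anonymous, 2026) approaches this through an auxiliary model in which that part has been amplified. Its Theorem 4.1 recovers the retain-only next-token law from the two ideal laws, given the amplification and the forget weight.

The accompanying guarantees for approximate models are much weaker than this identity. They hold one context at a time and need the forget posterior to stay below $1-\eta$, at a cost of $\eta^{-2}$ (its Theorem 3.1). The state-error bound can grow exponentially with length (its Eq. 65), and the repair bound grows with the vocabulary (its Appendix C.7). This leaves a question: *how accurately can any procedure recover the retain law from two imperfect models, and can a token-by-token decoder do as well?*

The obstacle is that a difference of approximate models can be negative. Clipping it discards prefixes before their continuations have been seen. We show that clipping never increases total variation error, although it can make log-loss infinite. Weaker subtractions protect the discarded prefixes but keep some forget mass. A geometric mixture of strengths balances the two effects at the optimal rate.

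We prove three results:

- **Total variation.** Clipped subtraction has a sequence-level bound with optimal leading constant (Theorem 3.1). Its zero-error case is CURE's recovery identity.
- **Log-loss.** We determine the minimax KL error in every parameter regime and attain it in one pass (Theorem 4.1, our main result). The lower bound allows unlimited computation.
- **Unknown calibration.** Under an anchor condition, one order statistic replaces both mixture parameters, with matching upper and lower bounds (Theorem 5.1).

Appendix A compares earlier work and credits the ideas we use.

## 2 Identifying the Retain-Only Sequence Law

**Predictive target.** Sequences lie in $\mathcal V^H$, with finite vocabulary $\mathcal V$, arbitrary horizon $H$ and end-of-sequence padding. For a signed measure $Z$ and prefix $h$, let $Z(h)$ be the mass of the sequences extending $h$. The target is the retain source $p_R$. For an arbitrary forget source $p_F$, $\alpha\in(0,1)$ and $\kappa>0$, CURE's observation laws are

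$$p_D=(1-\alpha)p_R+\alpha p_F,\qquad p_A=\frac{p_D+\kappa\alpha p_F}{1+\kappa\alpha}.\tag{1}$$

**The removal strength.** Put

$$\theta=\frac{1+\kappa\alpha}{1+\kappa},\qquad G=\frac1{1-\theta}=\frac{1+\kappa}{\kappa(1-\alpha)},\qquad \gamma=G-1=G\theta .$$

Substitution in (1) gives

$$p_R=G(p_D-\theta p_A)=p_D+\gamma(p_D-p_A),\qquad \theta p_A=(\theta-\alpha)p_R+\alpha p_F.\tag{2}$$

The *strength* $\gamma$ determines both $G$ and $\theta$. Note that $G\ge1/(1-\alpha)$.

**Model errors.** The decoder has models $q_D,q_A$ in place of $p_D,p_A$. For nonnegative measures write $d^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. Let $\mathrm{TV}$ be half the $L_1$ distance, and define

$$\delta_D=\mathrm{TV}(p_D,q_D),\qquad \delta_A=\mathrm{TV}(p_A,q_A),\qquad B=G(\delta_D+\theta\delta_A),$$

$$\Delta^2=G^2\left[\mathrm{KL}(p_D\|q_D)+\theta\, d^2(p_A,q_A)\right].\tag{3}$$

Since $d^2\le\mathrm{KL}$, either forward or reverse KL controls the auxiliary term. Any misalignment of the auxiliary is included in these errors.

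**Prompts.** The laws may describe prompt and response jointly. By the chain rule, our KL bounds then also bound response error averaged over retain prompts. Alternatively, all laws may be conditioned on one fixed prompt $x$, with $\alpha=\alpha(x)$. On forget prompts $\alpha(x)$ can be close to one, so we track this regime as well.

## 3 Reliability in Total Variation

For a signed measure $Z$ with positive total mass, define an autoregressive law by

$$\Pi[Z](v\mid h)=\frac{Z(hv)_+}{\sum_{w\in\mathcal V}Z(hw)_+}\qquad\text{when }Z(h)>0.\tag{4}$$

Generation from the empty prefix visits only such prefixes. We apply this rule to

$$Z_t=Gq_D-(G-t)\theta q_A,\qquad 0\le t\le G.\tag{5}$$

This measure has total mass $1+t\theta$. The *cushion* $t$ interpolates between full subtraction at $t=0$ and the factual model at $t=G$.

**Theorem 3.1 (Sharp recovery in total variation).** *Assume (1).*

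(i) Recover the sequence law. *For all $q_D,q_A$, we have $\mathrm{TV}(p_R,\Pi[Z_0])\le B$.*

(ii) The leading constant is optimal. *Fix $\alpha,\kappa,\delta_D,\delta_A$ with $0<B\le\alpha/2$. Every procedure given these numbers and $q_D,q_A$ has expected total variation error at least $(1-1/\lfloor\alpha/B\rfloor)B$ on some instance.*

*Proof sketch.* Each denominator in (4) is at least $Z(h)$, so $\Pi[Z_0]\le(Z_0)_+$. Clipping therefore cannot increase the excess over $p_R$. For (ii), the same models are compatible with retain mass $B$ on any one of $\lfloor\alpha/B\rfloor$ tokens. Full proofs are in Appendices B.1 and B.4.

With exact models, (4) returns $p_R(\cdot\mid h)$ whenever $p_R(h)>0$, which is CURE's recovery identity.

**The choice of repair matters.** Let $\mathbf e_i$ denote a point mass. Take $H=1$, $p_R=\mathbf e_0$, $p_F=\mathbf e_1$, $q_A=p_A$ and $q_D=p_D+\delta(\mathbf e_0-\mathbf e_1)$, where $0<\delta<\alpha$. With perfect calibration, CURE's shift-and-renormalize repair gives the correct token probability $(1+2G\delta)/(1+|\mathcal V|G\delta)$. This tends to zero as the vocabulary grows. Rule (4) gives it probability one.

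## 4 Hedged Subtraction: Minimax Recovery in Log-Loss

No single cushion $t<G$ controls log-loss. Underestimating one sufficiently rare retain sequence costs $q_D$ arbitrarily little, yet can make $Z_t$ negative on that sequence. We therefore mix over cushions. For $0<t\le G$ and $j\ge0$, let

$$t_j=\min\{2^jt,G\},\qquad w_j=\tfrac34\,4^{-j},\qquad Q_j=(1+t_j\theta)\,\Pi[Z_{t_j}],$$

$$Q=\sum_{j\ge0}w_jQ_j,\qquad \widehat p_t=\frac{Q}{Q(\mathcal V^H)}.\tag{6}$$

Let $\mathfrak R(\alpha,\kappa,K)$ be the minimax value of $\mathbb E\,\mathrm{KL}(p_R\|\widehat p)$. The worst case is over finite sequence spaces, sources and models with $\mathrm{KL}(p_D\|q_D)\le K$ and $\mathrm{KL}(p_A\|q_A)\le K$. The procedure producing $\widehat p$ may be randomized and receives $\alpha,\kappa,K$ and the complete laws $q_D,q_A$.

**Theorem 4.1 (Minimax retain recovery).** *Assume (1).*

(i) Recover the sequence law. *For all $q_D,q_A$ and $0<t\le G$,*

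$$\mathrm{KL}(p_R\|\widehat p_t)\le3\log(1+2\alpha t)+1000\,\Delta^2/t.\tag{7}$$

(ii) The optimal rate. *Put $\sigma=G\sqrt{\alpha K}$ and*

$$\Phi=\log\left(1+\min\left\{\sigma,\frac\alpha{1-\alpha}\right\}\right)+\frac K{1-\alpha}.$$

*For all $\alpha\in(0,1)$, $\kappa>0$ and $K\ge0$,*

$$\Phi/3\le\mathfrak R(\alpha,\kappa,K)\le2009\,\Phi.$$

*When $0<\sigma+\sigma^2\le\alpha/(1-\alpha)$, the upper bound is attained by $\widehat p_t$ with $t=(\sigma+\sigma^2)/\alpha$. It is attained by $\Pi[Z_0]$ when $K=0$, and by $q_D$ in the remaining case.*

*Proof sketch.* At cushion $t_j$, the squared Hellinger error is $O(\Delta^2/t_j)$. The sequences underweighted by each of the first $j$ components therefore have mass $O(2^{-j}\Delta^2/t)$. Falling back on component $j$ costs only $O(j)$ in log-loss, so the total is summable. The lower bound hides the location of retain mass within the model error. Full proofs are in Appendices B.2–B.4.

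**Consequences.** For fixed $\alpha,\kappa$ and small $K$, the optimal error has order $\sqrt K$. For $\alpha\le1/2$, the worst-case error of the unchanged model has order $\alpha+K$. Unlearning improves this order exactly when $K\ll\alpha/G^2$. The bound also controls leakage: an event $W$ with $p_R(W)=0$ satisfies $\widehat p(W)\le\mathrm{KL}(p_R\|\widehat p)$.

**The decoding rule.** Let $L=\lceil\log_2(G/t)\rceil$. All components with $j\ge L$ equal $Gq_D$ and can be merged. The decoder stores $q_D(h)$, $q_A(h)$ and $Q_0(h),\dots,Q_L(h)$. One evaluation of each model gives every $Z_{t_j}(hv)$, and then

$$Q_j(hv)=Q_j(h)\,\Pi[Z_{t_j}](v\mid h),\qquad \widehat p_t(v\mid h)=Q(hv)/Q(h).$$

Components with $Q_j(h)=0$ are dropped. Each token costs $O((L+1)|\mathcal V|)$ additional arithmetic operations, with no lookahead or resampling.

## 5 Implementing Recovery without Calibration

When $\gamma$ is unknown, even exact models need not identify $p_R$. We use a quantitative form of the anchor condition from mixture-proportion estimation. For $\mu>0$, a *$(\mu,\rho)$-anchor* is a set $E$ of sequences with $p_D(E)\ge\mu$ and $p_R\le\rho p_D$ on $E$. The decoder does not know $E$, and the sources may overlap arbitrarily elsewhere.

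**Estimate the strength.** Draw $n$ independent sequences from $q_D$. Let $\widehat\Gamma$ be the $\lceil n\mu/2\rceil$-th largest of their ratios $q_A(y)/q_D(y)$. The decoders below use this statistic, and return $q_D$ if $\widehat\Gamma\le1$.

**Theorem 5.1 (Self-calibrated recovery).** *Assume (1), the existence of a $(\mu,\rho)$-anchor, and*

$$\rho+\Delta/\sqrt\mu\le\tau\le1/36.\tag{8}$$

*If $\beta\in(0,1)$ and $n\ge24\mu^{-1}\log(2/\beta)$, then (i) and (ii) hold with probability at least $1-\beta$.*

(i) Total variation. *The decoder $\Pi[Z_0]$, run with strength $1/(\widehat\Gamma-1)$, has error at most $\frac43B+12\alpha\tau$.*

(ii) Log-loss. *For $\tau>0$, the decoder $\widehat p_\tau$, run with strength $(1-9\tau)/(\widehat\Gamma-1)$, satisfies $\mathrm{KL}(p_R\|\widehat p_\tau)\le2200\,\alpha\tau$.*

(iii) The order $\alpha\tau$ is necessary. *Fix $\alpha$, $0<\mu\le\alpha/2$ and $0<\tau\le1/36$. For either loss, any procedure given $q_D,q_A,\alpha,\mu,\tau$ has error at least $\alpha\tau/8$, with probability at least $1/2$, on some instance satisfying (8). This remains true under either restriction $\Delta=0$ or $\rho=0$.*

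*Proof sketch.* The ideal ratio never exceeds $1+1/\gamma$ and nearly attains it on the anchor. The order statistic discards the few sequences on which the models are badly wrong. Rounding the strength down makes the ideal difference nonnegative, so the analysis of Theorem 4.1 applies. Appendix B.5 gives the full proof.

The decoder in (i) needs only $\mu$ and $n$; the one in (ii) also needs the tolerance $\tau$. If $\rho=0$ and $\mu$ is a constant fraction of $\alpha$, then $\tau=\Delta/\sqrt\mu\le1/36$ gives KL error $O(\sqrt\alpha\,\Delta)$, the calibrated rate. Applied to a fixed prompt, the theorem allows $\kappa$ to depend on that prompt and requires no alignment of prompt likelihoods.

## 6 Discussion and Conclusion

Under controlled amplification, one-pass decoding recovers the retain law as well as any procedure, up to a universal factor in worst-case log-loss. An anchor of sufficient mass removes the need for calibration without changing the rate.

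The KL constants are not optimized, and we report no experiments. Our bounds add no dependence on length, but the sequence-level errors of trained models may themselves grow with it. The target is $p_R$; in total variation, comparison with a retrained network adds that network's distance from $p_R$. As with CURE, the guarantees concern decoded outputs, and the factual weights are unchanged.

## References

Anonymous. CURE: Counterfactual unlearning of large language models via density ratio estimation. Submission to ICLR 2027, 2026.

L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.

G. Blanchard, M. Flaska, G. Handy, S. Pozzi, and C. Scott. Classification with asymmetric label noise: Consistency and maximal denoising. *Electronic Journal of Statistics*, 2016.

J. L. Block, M. Mohri, A. Mokhtari, and S. Shakkottai. Temper-then-tilt: Principled unlearning for generative models through tempering and classifier guidance. arXiv:2602.10217, 2026.

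M. C. Chong, H. D. Nguyen, and T. Nguyen. Risk bounds for mixture density estimation on compact domains via the $h$-lifted Kullback–Leibler divergence. arXiv:2404.12586, 2024.

J. Cong et al. What should remain after forgetting? Rethinking LLM unlearning as predictive posterior correction. arXiv:2611.40439, 2026.

A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin, and V. Vovk. Insuring against loss of evidence in game-theoretic probability. *Statistics & Probability Letters*, 2011.

S. Garg, Y. Wu, A. Smola, S. Balakrishnan, and Z. C. Lipton. Mixture proportion estimation and PU learning: A modern approach. *NeurIPS*, 2021.

Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.

D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

C. Scott. A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. *AISTATS*, 2015.

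Z. Sun et al. Block verification accelerates speculative decoding. *ICLR*, 2025.

## A Relation to Earlier Unlearning and Decoding Results

**Guarantees for inference-time unlearning.** The observation model and exact recovery come from CURE. Block et al. (2026) bound retain KL by $\delta/(1-\alpha)$ for a globally normalized tilt of the exact factual law, given a retain-versus-forget classifier with excess risk $\delta$. That classifier is trained on retain samples. Their setting supplies different information, and Theorem 4.1 shows that a linear rate is impossible from an approximate amplified pair. Cong et al. (2026, Proposition 2) obtain KL error $2\varepsilon$ when a log-correction is uniformly accurate to $\varepsilon$, up to an additive constant, on a common support. We require only average accuracy and allow different supports. We know of no earlier minimax result for (1) under model error.

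**Mixture-proportion estimation.** The first identity in (2) is the standard decoupling of mutual contamination (Blanchard et al., 2016). Anchor identification and estimation from extreme scores are also established (Scott, 2015; Garg et al., 2021). Theorem 5.1 uses these ideas. Its contribution is the optimal error of the resulting generator when both models are wrong.

**Decoding and divergence tools.** Normalized positive parts appear in speculative decoding (Leviathan et al., 2023), including versions weighted by prefix ratios (Sun et al., 2025). Token-level guidance by general approximate values can amplify errors with length, which motivates backtracking (Rohatgi et al., 2025). Our signed masses add exactly over continuations, and this prevents amplification. Adding a reference measure to stabilize a divergence appears in Chong et al. (2024), and mixing over stopping thresholds appears in Dawid et al. (2011). Inequality (11) is a Hellinger–KL comparison of the type used by Birgé and Massart (1998).

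## B Proofs

Logarithms are natural, and unindexed sums run over complete sequences. We use the standard inequalities $d^2\le\mathrm{KL}\le\chi^2$, the triangle inequality for $d$, and joint convexity of $d^2$.

### B.1 Clipping and the Proof of Theorem 3.1(i)

**Lemma B.1 (Sequential clipping).** *Let $Z$ be a signed measure and $M$ a nonnegative measure, both of mass $z>0$. Put $\widetilde Z=z\Pi[Z]$. Then, with $0/0=0$,*

$$\|\widetilde Z-M\|_1\le\|Z-M\|_1,\qquad d^2(\widetilde Z,M)\le2\sum\frac{(Z-M)^2}{|Z|+M}.$$

*Proof.* We claim that $\widetilde Z(h)\le Z(h)_+$ for every prefix. Equality holds at the empty prefix. If $\widetilde Z(h)=0$, the claim passes to all extensions. Otherwise, induction gives $\widetilde Z(h)\le Z(h)\le\sum_wZ(hw)_+$, and (4) yields $\widetilde Z(hv)\le Z(hv)_+$.

Since the masses agree and $M\ge0$,

$$\|\widetilde Z-M\|_1=2\sum(\widetilde Z-M)_+\le2\sum(Z-M)_+=\|Z-M\|_1 .$$

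Also $d^2(\widetilde Z,Z_+)\le\sum(Z_+-\widetilde Z)=\sum Z_-$, where $Z_-=(-Z)_+$. The triangle inequality gives

$$d^2(\widetilde Z,M)\le2\sum\left[(\sqrt{Z_+}-\sqrt M)^2+Z_-\right].$$

Where $Z\ge0$, the bracket is at most $(Z-M)^2/(Z+M)$. Where $Z<0$, it equals $|Z|+M=(Z-M)^2/(|Z|+M)$. ∎

By (2), $\frac12\|Z_0-p_R\|_1\le B$. The first inequality of the lemma proves Theorem 3.1(i).

### B.2 Error of the Hedged Mixture

In this subsection $\theta\in(0,1)$ may be any number with $\theta p_A\le p_D$. The quantities $G$, $\Delta$, $Z_t$ and $Q$ are defined from that number. Put $p=G(p_D-\theta p_A)$ and

$$M_t=p+t\theta p_A=tp_D+(G-t)(p_D-\theta p_A).$$

For $0\le t\le G$, this measure increases with $t$ and satisfies $tp_D\le M_t\le M_G=Gp_D$. Define

$$u_D=\sqrt{q_D}-\sqrt{p_D},\qquad u_A=\sqrt\theta\,(\sqrt{q_A}-\sqrt{p_A}),\qquad g=\sqrt{u_D^2+u_A^2}.$$

By (3), $\sum g^2\le\Delta^2/G^2$.

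**Lemma B.2 (One cushion).** *For $0<t\le G$, we have $d^2\big((1+t\theta)\Pi[Z_t],M_t\big)\le20\Delta^2/t$.*

*Proof.* Expanding squares and using $\theta p_A\le p_D$ gives

$$|q_D-p_D|\le2\sqrt{p_D}\,|u_D|+u_D^2,\qquad \theta|q_A-p_A|\le2\sqrt{p_D}\,|u_A|+u_A^2.$$

Hence $X:=|Z_t-M_t|\le a+b$, where $a=Gg\sqrt{8p_D}$ and $b=Gg^2$. Let $S=|Z_t|+M_t$, so that $S\ge\max\{X,tp_D\}$. Where $S>0$,

$$\frac{X^2}S\le\frac{aX}S+b\le\frac{a^2}{2S}+\frac{X^2}{2S}+b.$$

Rearranging and using $t\le G$,

$$\frac{X^2}S\le\frac{a^2}S+2b\le\frac{8G^2g^2}t+2Gg^2\le\frac{10G^2g^2}t.$$

Sum over sequences and apply Lemma B.1. ∎

For measures of equal mass, write

$$D(M\|Q)=\sum M\log(M/Q)=\sum\varphi(M,Q),\qquad \varphi(x,y)=x\log(x/y)-x+y\ge0.$$

**Proposition B.3 (All cushions).** *Let $Q$ be as in (6) and put $\bar t=\sum_jw_jt_j$. Then $\bar t\le\min\{3t/2,G\}$, the measures $Q$ and $M_{\bar t}$ have equal mass, and*

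$$D(M_{\bar t}\|Q)\le500\Delta^2/t.$$

*Proof.* The first two claims follow from $\sum_jw_j=1$ and $\sum_jw_j2^j=3/2$. Assume $\Delta<\infty$ and write $M=M_{\bar t}=\sum_jw_jM_{t_j}$. Then $M\le Gp_D$, and $M\le\frac32M_{t_j}$ for every $j$. Convexity and Lemma B.2 give

$$d^2(M,Q)\le20\Delta^2/t.\tag{9}$$

*Underweighted sequences.* Recall that $L=\lceil\log_2(G/t)\rceil$. For $j<L$, let $W_j=\{Q_j<M_{t_j}/4\}$. On this set $M_{t_j}\le4(\sqrt{M_{t_j}}-\sqrt{Q_j})^2$. Lemma B.2 therefore gives

$$M(W_j)\le\tfrac32\cdot4\cdot\frac{20\Delta^2}{2^jt}.$$

Let $J(y)$ be the least $j<L$ with $y\notin W_j$, or $L$ if there is none. Since $J\le\sum_{j<L}\mathbf 1_{W_j}$,

$$\sum MJ\le240\Delta^2/t.\tag{10}$$

*From Hellinger distance to log-loss.* Write $\log_+=\max\{\log,0\}$. We have

$$\varphi(x,y)\le7(\sqrt x-\sqrt y)^2+x\log_+\frac x{9y}.\tag{11}$$

To check this for positive $x,y$, put $r=\sqrt{x/y}$. The inequality $\log r\le r-1$ gives $\varphi(x,y)\le y(r-1)^2(2r+1)$, which suffices for $r\le3$. For $r>3$, use $\varphi(x,y)\le x\log9+x\log(x/(9y))$ and $x\le\frac94(\sqrt x-\sqrt y)^2$. Boundary cases follow by limits.

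*The logarithmic tail.* Consider a sequence with $M>0$. If $J<L$, then $Q\ge w_JM_{t_J}/4\ge4^{-J}M/8$. If $J=L$, use $Q\ge4^{-L}Gq_D$ and $M\le Gp_D$. In both cases,

$$\log_+\frac M{9Q}\le J\log4+\log_+\frac{p_D}{9q_D}.\tag{12}$$

The identity $\varphi(x,y)=x\log(x/(ey))+y$ and nonnegativity of $\varphi$ imply $x\log_+(x/(9y))\le\varphi(x,y)$. Thus

$$\sum M\log_+\frac{p_D}{9q_D}\le G\,\mathrm{KL}(p_D\|q_D)\le\frac{\Delta^2}G\le\frac{\Delta^2}t.$$

Combining this with (9)–(12) gives

$$D(M\|Q)\le(140+240\log4+1)\Delta^2/t\le500\Delta^2/t.\qquad∎$$

### B.3 Upper Bounds in Theorem 4.1

**Lemma B.4 (Passing to one component).** *Let $M=ap_R+bp_F$ with $a>0$ and $b\ge0$. Let $Q\ge0$ have mass $a+b$. Then*

$$\mathrm{KL}\left(p_R\,\Big\|\,\frac Q{a+b}\right)\le3\log\left(1+\frac ba\right)+\frac2aD(M\|Q).$$

*Proof.* Assume $D=D(M\|Q)<\infty$. On the support of $M$, put $r=Q/M$ and $f=r-1-\log r\ge0$. Then $\sum Mf\le D$. Also $|\log r|\le r-\log r=1+f$, because $r\ge\max\{0,2\log r\}$.

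Let $I=\mathbb E_{p_R}[-\log r]$. These facts give two bounds:

$$aI\le a+D,\qquad aI=D+\sum bp_F\log r\le b+2D.$$

Hence $I\le\min\{1,b/a\}+2D/a$. Since $ap_R\le M$, the required divergence is at most $\log(1+b/a)+I$. Finally, $\min\{1,s\}\le2\log(1+s)$ for $s\ge0$. ∎

*Part (i).* By (2), $M_{\bar t}=ap_R+bp_F$ with $a=1+\bar t(\theta-\alpha)\ge1$ and $b=\alpha\bar t\le2\alpha t$. Proposition B.3 and Lemma B.4 give (7).

*Upper bound in (ii).* The case $K=0$ is exact recovery. Let $K>0$ and put $\omega=\alpha/(1-\alpha)$. Note that $\Delta^2\le2\sigma^2/\alpha$.

If $\sigma+\sigma^2\le\omega$, then $t=(\sigma+\sigma^2)/\alpha\le1/(1-\alpha)\le G$. By (7), the error is at most

$$3\log(1+2\sigma+2\sigma^2)+\frac{2000\,\sigma}{1+\sigma}\le2009\log(1+\sigma)\le2009\,\Phi.$$

Otherwise $1+\omega\le(1+\sigma)^2$, so $\log(1+\omega)\le2\log(1+\min\{\sigma,\omega\})$. Lemma B.4 with $M=p_D$ and $Q=q_D$ gives

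$$\mathrm{KL}(p_R\|q_D)\le3\log(1+\omega)+\frac{2K}{1-\alpha}\le6\Phi.\qquad∎$$

### B.4 Lower Bounds in Theorems 3.1 and 4.1

For fixed $\alpha,\kappa$, any laws with $p_D\ge(1-\alpha)p_R$ define an instance of (1). Its auxiliary law is $p_A=(Gp_D-p_R)/\gamma$. Each family below has $H=1$ and one common pair $(q_D,q_A)$. We bound the average loss of an arbitrary output $\widehat p$, which also covers randomized procedures. Let $U$ be uniform on $\{1,\dots,N\}$, and let $i$ range over this set.

**Total variation.** Take $N=\lfloor\alpha/B\rfloor$. Let $q_D,q_A$ be the laws (1) for the sources $(\mathbf e_0,U)$, and set

$$p_R^i=\mathbf e_0+B(\mathbf e_i-\mathbf e_0),\qquad p_D^i=q_D+\delta_D(\mathbf e_i-\mathbf e_0).$$

These instances are feasible because $(1-\alpha)B\ge\delta_D$ and $\alpha/N\ge B$. They have $p_A^i=q_A-\delta_A(\mathbf e_i-\mathbf e_0)$, so the model errors are as required. With $x=\widehat p(0)$,

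$$\frac1N\sum_i\left[1-\mathrm{TV}(p_R^i,\widehat p)\right]\le\min\{x,1-B\}+\frac{1-x}N\le1-B+\frac BN.$$

This proves Theorem 3.1(ii).

**Log-loss.** For $b\in[0,1]$, let $p_R^i=(1-b)\mathbf e_0+b\mathbf e_i$, with average $\bar p$. Then

$$\frac1N\sum_i\mathrm{KL}(p_R^i\|\widehat p)=b\log N+\mathrm{KL}(\bar p\|\widehat p)\ge b\log N.\tag{13}$$

*First family.* Let $p_F$ be a point mass on one additional token, and let $q_D,q_A$ be the laws (1) for $(\bar p,p_F)$. For the sources $(p_R^i,p_F)$, the two KL errors are $(1-\alpha)b\log N$ and $(1-\alpha/\theta)b\log N$. The second is no larger than the first. Choose $N\ge2$ and $b\le1$ with $b\log N=K/(1-\alpha)$. By (13), $\mathfrak R\ge K/(1-\alpha)$.

*Second family.* Let $q_D,q_A$ be the laws (1) for $(\bar p,U)$, and put $p_D^i=q_D+(b/G)(\mathbf e_i-U)$. Then $p_A^i=q_A$, and

$$p_D^i-(1-\alpha)p_R^i=\alpha U-b(\theta-\alpha)(\mathbf e_i-U).$$

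This is nonnegative if $b(N-1)\le\omega$. Since $q_D\ge\alpha U$,

$$\mathrm{KL}(p_D^i\|q_D)\le\chi^2(p_D^i\|q_D)\le\frac{b^2(N-1)}{G^2\alpha},$$

which is at most $K$ if $b^2(N-1)\le\sigma^2$.

Put $m=\min\{\sigma,\omega\}$. If $m\le1$, take $N=2$ and $b=m$. Otherwise take $N=1+\lfloor m\rfloor$ and $b=1$. Both constraints hold in either case, and (13) gives $\mathfrak R\ge\frac12\log(1+m)$.

The two families together give $3\mathfrak R\ge\Phi$. ∎

### B.5 Proof of Theorem 5.1

**The order statistic.** Take $u_D,u_A$ from Appendix B.2 with the true $\theta$. Put

$$\xi=\frac{4\Delta}{G\sqrt\mu},\qquad \mathcal S=\{|u_D|+|u_A|\le\xi\sqrt{q_D}\}.$$

If $\Delta=0$, then $\mathcal S^c$ is empty. Otherwise $q_D(\mathcal S^c)\le2\xi^{-2}\sum g^2\le\mu/8$. The triangle inequality and (8) give

$$\sqrt{q_D(E)}\ge\sqrt\mu-\Delta/G\ge(1-\tau)\sqrt\mu.$$

Therefore $q_D(E\cap\mathcal S)\ge3\mu/4$.

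Let $\Gamma=q_A/q_D$ on the support of $q_D$, and put $\zeta=4\tau/G$. By (8), $\zeta\ge\rho/G+\xi$. Since $\theta p_A\le p_D$, we have $\sqrt{\theta\Gamma}\le1+\zeta$ on $\mathcal S$. On $E$,

$$\theta p_A=p_D-p_R/G\ge(1-\rho/G)^2p_D,$$

so $\sqrt{\theta\Gamma}\ge1-\rho/G-\xi\ge1-\zeta$ on $E\cap\mathcal S$.

For a binomial variable $X$, the Chernoff bounds give $\Pr(X\ge4m)\le e^{-m}$ if $\mathbb EX\le m$, and $\Pr(X\le2m/3)\le e^{-m/18}$ if $\mathbb EX\ge m$. Thus, except with probability $2e^{-n\mu/24}\le\beta$, fewer than $n\mu/2$ samples lie in $\mathcal S^c$ and at least $n\mu/2$ lie in $E\cap\mathcal S$.

On this event $|(\theta\widehat\Gamma)^{1/2}-1|\le\zeta$, so $|\theta\widehat\Gamma-1|\le\zeta(2+\zeta)\le9\tau/G$. Multiplying by $G$ yields

$$|\gamma(\widehat\Gamma-1)-1|\le9\tau\le1/4.\tag{14}$$

**Part (i).** Write the chosen strength as $\lambda\gamma$. By (14), $|\lambda-1|\le12\tau$ and $0<\lambda\le4/3$. The signed measure used by the decoder differs from $p_R$ by

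$$(1+\lambda\gamma)(q_D-p_D)-\lambda\gamma(q_A-p_A)+(1-\lambda)(p_D-p_R).$$

Half its $L_1$ norm is at most $\frac43B+12\alpha\tau$. Apply Lemma B.1.

**Part (ii).** The strength is now $\lambda\gamma$ with $1/2\le1-18\tau\le\lambda\le1$. Its associated parameters satisfy $\widehat\theta\le\theta$ and $\widehat\Delta\le\Delta$. Proposition B.3 therefore applies with $t=\tau$ and

$$M_{\bar t}=\lambda p_R+(1-\lambda)p_D+\bar t\,\widehat\theta p_A=ap_R+bp_F.$$

Here $a\ge1/2$ and $b\le\alpha(1-\lambda+\bar t)\le20\alpha\tau$. Lemma B.4 bounds the error by

$$120\alpha\tau+2000\Delta^2/\tau\le120\alpha\tau+2000\mu\tau.$$

Finally, $p_D(E)\le\rho p_D(E)+\alpha$ implies $\mu\le36\alpha/35$, which proves (ii).

**Part (iii).** Fix any $\theta\in(\alpha,1)$, with its $G$ and $\gamma$. Every such value arises in (1), from $\kappa=(1-\theta)/(\theta-\alpha)$. Put $s=\tau/2$. On three tokens, let $q_D=p_D=(1-\alpha,\alpha-\mu,\mu)$ and consider

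$$p_R^0=(1,0,0),\qquad p_R^1=(1-s\alpha,\ s(\alpha-\mu),\ s\mu),\qquad p_R^2=(1-s\alpha,\ s\alpha,\ 0).$$

All three satisfy $p_D\ge(1-\alpha)p_R^k$. Give instances 1 and 2 strength $\gamma$. Give instance 0 strength $\gamma/(1-s)$, whose parameter $\theta_0<1$ lies in $(\theta,2\theta]$. Set $q_A=p_A^0$ and use the third token as the anchor.

Instance 0 has $\Delta=\rho=0$. Since $p_D-p_R^1=(1-s)(p_D-p_R^0)$, instance 1 has $p_A^1=q_A$, hence $\Delta=0$ and $\rho=s$. Instance 2 has $\rho=0$ and $p_A^2-q_A=(0,-s\mu,s\mu)/\gamma$. The last two entries of $q_A$ are at least $\mu/\theta_0$, so in this instance

$$\Delta^2\le G^2\theta\,\chi^2(p_A^2\|q_A)\le\frac{2G^2\theta\theta_0s^2\mu}{\gamma^2}\le4s^2\mu=\tau^2\mu.$$

Thus all three instances satisfy (8) and present the same input to the procedure.

Fix $k\in\{1,2\}$. Since $\mathrm{TV}(p_R^0,p_R^k)=s\alpha$, every output is at distance at least $\alpha\tau/4$ from one of these two laws. If the output puts mass $x$ outside the first token, then

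$$\mathrm{KL}(p_R^0\|\widehat p)\ge x,\qquad \mathrm{KL}(p_R^k\|\widehat p)\ge(\sqrt{s\alpha}-\sqrt x)^2.$$

The larger is at least $s\alpha/4=\alpha\tau/8$. The output has the same distribution in both instances, so for each loss one instance incurs the stated error with probability at least $1/2$. Taking $k=1$ gives the claim under $\Delta=0$, and taking $k=2$ gives it under $\rho=0$. ∎
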